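# Assemblies of Neurons Form in Constant Time Above a Sharp Plasticity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Assembly Calculus, a brain area of $n$ neurons, $k$ of which fire at a time, learns a class of stimuli by forming an assembly for it. The Creation theorem of Dabagia, Papadimitriou and Vempala states that, once plasticity exceeds a certain bound, recruitment of new neurons ends after $O(\log k)$ samples, with $O(k)$ neurons recruited. We determine the exact asymptotic threshold $\beta_c$ for this phenomenon, when $k\le n^{1-\Omega(1)}$ and a neuron has $\omega(\log n)$ active inputs on average. At any constant factor above $\beta_c$, a *constant* number of samples suffices, and from then on exactly the same $k$ neurons fire forever. The number of other neurons that ever fire is a polynomially small fraction of $k$, and we compute its exponent. At any constant factor below $\beta_c$, almost no neuron fires twice during the first $n^{\Omega(1)}$ samples. We also obtain exact recall from constantly many samples, and the exact overlap at which two classes stop receiving separate assemblies. The proofs account for the dependence between the firing sets and the random graph.

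## 1 Introduction

Animals form a concept after meeting only a few of its instances. Since Hebb (1949), a leading explanation has been that these encounters bind a population of neurons into an *assembly*, which afterwards fires as a unit. The Assembly Calculus (Papadimitriou et al., 2020) turns this explanation into mathematics using three ingredients: random connectivity, inhibition that lets only the $k$ most excited neurons fire, and plasticity that multiplies a synapse's weight by $1+\beta$ whenever it takes part in a firing.

Dabagia, Papadimitriou and Vempala (2022), henceforth DPV, showed how this model can learn. Their results on recall and classification rest on a Creation theorem. It states that if $\beta$ is at least an explicit value $\beta_0$, then a stream of random stimuli from one class recruits no new neurons after $O(\log k)$ rounds, and recruits at most
$$\frac{k}{1-\exp(-(\beta/\beta_0)^2)}$$
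in all. Three quantities appear here: the plasticity, the number of samples, and the number of neurons used. No matching lower bound is given for any of them. *How much plasticity does an assembly need, and how quickly and cleanly does it then form?*

We answer this question for the same learning mechanism. There is an explicit threshold $\beta_c$. Above it, $O(\log k)$ rounds improves to $O(1)$, and the firing set becomes exactly constant. The surplus of recruited neurons drops from a constant fraction of $k$ to $k(k/n)^{\psi+o(1)}$, for an explicit and optimal $\psi>0$. Below the threshold, polynomially many rounds are necessary. The results hold for a family of product distributions that includes the stimulus classes of DPV.

## 2 A mathematical model of the brain

There is a *sensory area* and a *learning area*, each with $n$ neurons. Every possible synapse from the sensory area to the learning area, and between two distinct neurons of the learning area, is present independently with probability $p$. We call these *feedforward* and *recurrent* synapses. All weights start at $1$.

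In round $t\ge1$, a set $X_t$ of sensory neurons (the *stimulus*) fires together with the previous *cap* $C_{t-1}$. Write $B_t=X_t\cup C_{t-1}$. The input $\mathrm{SI}_t(i)$ of a neuron $i$ in the learning area is the total weight of its synapses from $B_t$. The new cap $C_t$ consists of the $k$ neurons with the largest input, with ties broken by a fixed ordering. Its members are the *winners* of the round, and the other neurons are the *losers*. Every synapse from $B_t$ to $C_t$ is then multiplied by $1+\beta$. A round starts *from rest* if the previous cap is taken to be empty, as it is in round 1.

A *class* with parameters $(a,\rho)$ is a distribution that includes each sensory neuron $j$ independently with probability $\mu_j$, where
$$\sum_j\mu_j=(a+o(1))k,\qquad \sum_j\mu_j^2=(\rho+o(1))k,\qquad 0<\rho\le\min(a,1).$$
So a stimulus has about $ak$ neurons, and two stimuli share about $\rho k$. The stimulus classes of DPV have $\mu_j=r$ on a core of $k$ neurons and $\mu_j=qk/n$ elsewhere, which gives $a=r+q$ and $\rho=r^2$. A single repeated stimulus has $a=\rho=1$.

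Throughout, $a$, $\rho$ and $\kappa\in(0,1)$ are constants, $n\to\infty$, and
$$k\le n^{1-\kappa},\qquad p\le \tfrac12,\qquad kp/\ln n\to\infty. \tag{1}$$
"WHP" means with probability $1-o(1)$ over the graph and the stimuli.

**The learning mechanism.** Starting from rest, independent samples of a class $A$ are presented, one per round. The *support* $\bar A=\bigcup_t C_t$ is the set of neurons that ever fire. If there are several classes, they are presented one after another, each from rest. Test stimuli are also presented from rest. As in the analysis of DPV's Theorems 1–4, weights are not renormalized.

### Related work

Convergence for a single repeated stimulus was studied by Legenstein et al. (2018) and, for smaller plasticity, by Papadimitriou and Vempala (2019). DPV extended the latter analysis to random stimuli, and theirs is the closest result to ours. We take from these last two papers the idea of following the input level needed to enter the cap. The comparison of the first two rounds that suggests the value of $\beta_c$ is also present in DPV's proof, as part of a sufficient condition derived with Gaussian approximations. Later work on the model treats sequences and automata (Dabagia et al., 2023). We know of no earlier sharp threshold for creation.

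Reid and Vempala (2022) analyze the cap process without plasticity on geometric graphs. They control its dependence on the graph by showing that successive caps are disjoint. Above our threshold, successive caps nearly coincide, so we use a leave-one-out argument in the spirit of the cavity method (Mézard et al., 1987).

## 3 Results

Put $N=n/k$ and
$$\sigma=\sqrt{1+a},\qquad h_0=\frac{\rho}{\sqrt a},\qquad 
\beta_c=\frac{\sigma-h_0}{\rho}\sqrt{\frac{2(1-p)\ln (n/k)}{kp}} .$$
We assume that $\beta/\beta_c$ tends to a limit $\lambda\in[0,\infty]$, and write $\epsilon=\lambda(\sigma-h_0)$. In suitable units, $\sigma$ is the input that the best $k$ untrained neurons reach in round 2. A typical winner of round 1 receives $h_0$ from its favorable connectivity and $\epsilon$ from plasticity. The condition $\lambda>1$ says that $h_0+\epsilon>\sigma$.

To describe the support when $1<\lambda<\infty$, define
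$$F_{\rm in}(\theta)=\frac{\theta^2}{\sigma^2}+\frac{(\rho\theta/\sigma^2-\sqrt a)_+^2}{a-\rho^2/\sigma^2},
\qquad
F_{\rm out}(\theta)=1+\frac{(h_0+\epsilon-\theta)^2}{\sigma^2-h_0^2},$$
where $x_+=\max(x,0)$. On $[\sigma,h_0+\epsilon]$, the first function increases strictly from $1$ and the second decreases strictly to $1$. They therefore meet at a unique point $\theta^*$. Let $1+\psi$ be their common value there.

Our main theorem concerns an infinite stream of samples from one class.

**Theorem 1 (Creation).** *Let $\lambda>1$. There is a $T_0=O(1/\kappa)$, with an absolute implied constant, such that WHP the following hold.*

*(a) There is a set $A^*$ of $k$ neurons with $C_t=A^*$ for every $t\ge T_0$.*

*(b) If $\lambda<\infty$, then $\psi\ge(\lambda-1)^2/48$ and*
$$|\bar A|\le k+k\,(k/n)^{\psi+o(1)}.$$
*Equality holds whenever $k\ge N^{\psi+\Omega(1)}$. If $\lambda=\infty$, then $|\bar A|=k$.*

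**Remark.** If $k\le N^{\psi-\Omega(1)}$, the surplus in (b) is less than one, so the first cap is already the assembly. By passing to subsequences, (a) holds for every $\beta\ge(1+\delta)\beta_c$ with $\delta>0$ fixed, whether or not $\beta/\beta_c$ converges.

The second theorem shows that $\beta_c$ cannot be lowered, even if polynomially many samples are allowed, up to a small power of $n$.

**Theorem 2 (Sharpness).** *Let $\lambda<1$ and $T=\lfloor (n/k)^{(1-\lambda)^2/25}\rfloor$. WHP only $o(k)$ neurons fire more than once in rounds $1,\dots,T$. In particular, each of these rounds has $k-o(k)$ first-time winners, and $|\bar A|\ge(1-o(1))kT$.*

**Remark.** The bound in DPV's Creation theorem is
$$\beta_0=\frac1{r^2}\,\frac{(\sqrt2-r^2)\sqrt{2\ln(n/k)}+\sqrt6}{\sqrt{kp}+\sqrt{2\ln(n/k)}} .$$
Under (1),
$$\frac{\beta_c}{\beta_0}=(1+o(1))\sqrt{1-p}\;\frac{\sqrt{1+r+q}-r^2/\sqrt{r+q}}{\sqrt2-r^2}.$$
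Take $p\to0$. For $r+q<1$, Theorem 1 needs less plasticity than $\beta_0$, by a constant factor. For $r+q=1$, the two bounds agree asymptotically, and Theorem 2 shows that they are optimal. For $r+q>1$, Theorem 2 shows that $\beta_0$ is insufficient. So the simplification $r+q\sim1$, which DPV make inside their proof, cannot be dropped from their statement.

The third theorem says that the assembly can be retrieved without error after constantly many samples.

**Theorem 3 (Recall).** *Let $\lambda>1$. There is a constant $T_2=T_2(a,\rho,\kappa)$ such that, after training on any number $T\ge T_2$ of samples, a fresh stimulus from the class WHP evokes exactly the cap $A^*$.*

By comparison, DPV's recall argument needs the average weight from the core to the assembly to grow by a constant factor. For $\beta=\Theta(\beta_c)$ that takes $\Omega(\sqrt{kp/\ln n})$ samples.

Finally, consider a fixed number of classes, all with parameters $(a,\rho)$. Two classes have *overlap* $\alpha_{AB}$, a constant, if $\sum_j\mu^A_j\mu^B_j=(\alpha_{AB}+o(1))\rho k$. For DPV's classes this is the fraction of the core that they share.

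**Theorem 4 (Classification).** *Let $1<\lambda<\infty$, train each class on a fixed number $T\ge1$ of samples, and set*
$$\alpha_c=\frac{\sqrt a}{h_0+T\epsilon}.$$

*(a) Suppose all overlaps between distinct classes are below $\alpha_c$. Then WHP there is a $k$-set $\hat A$ for each class $A$, and any two of these sets share $o(k)$ neurons. Every training cap of $A$, and the response to a fresh test stimulus from $A$, contains $k-o(k)$ neurons of $\hat A$.*

*(b) Suppose there are two classes, with overlap above $\alpha_c$. Then WHP all training caps, and the response to a fresh test stimulus from either class, contain $k-o(k)$ neurons of one and the same $k$-set.*

DPV give a sufficient condition of a similar shape, under which they bound the intersection of two assemblies by $\alpha_{AB}k$. Theorem 4 reduces the intersection to $o(k)$ and locates the boundary.

**Proof overview.** All proofs are in the Appendix. The argument for Theorem 1 has three steps.

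- A neuron affects the others only through its firing pattern. If we prescribe that pattern, the caps become independent of its incoming synapses. A union bound over patterns then writes each input as an independent random term plus a deterministic reward for past firings.
- In every round, as many neurons enter the cap as leave it. We compare the large-deviation costs of entering and leaving by rearranging firing patterns. This shows that the level needed to enter the cap rises in each round by between $1/40$ and $39/40$ of the reward for one firing.
- Winners therefore pull away from this level, and losers fall behind it. Changing sides requires a large fluctuation of the input, and no neuron has enough such fluctuations to change sides after round $O(1/\kappa)$.

## 4 Discussion

A small change in plasticity separates learning from constantly many samples and needing polynomially many. Theorem 4 supplies a pressure in the other direction, since more plasticity or longer training lowers the overlap at which classes merge. Among the plasticities that allow fast creation, those just above $\beta_c$ discriminate best.

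Our results are asymptotic, and the constant in $T_0$ is large and not optimized. They do not cover the window $\beta=(1+o(1))\beta_c$. Nor do they cover $kp=O(\log n)$, which is of biological interest and where Poisson tails should replace Gaussian ones. We also leave open what happens below the threshold after the period described in Theorem 2: does the area settle on one assembly, or can it end in a cycle?

## Appendix: Proofs

### Preliminaries

Let $L=\ln N$, $d=kp$ and $u=\sqrt{2d(1-p)L}$. By (1), we have $\kappa\ln n\le L\le\ln n$, $\ln n=o(u)$ and $u=o(d)$. For $\lambda<\infty$ we have $\beta\rho d/u\to\epsilon$, and we put
$$g=(1+1/\rho)\epsilon\ge2\epsilon,\qquad v=a-\rho\ge 0,\qquad \gamma=1/40.$$
Since $h_0^2\le\rho\le\sigma^2/2$,
$$(\sigma-h_0)^2\ge\sigma^2/12. \tag{2}$$

Give each neuron of the learning area a dummy loop, independently with probability $p$. The dynamics ignores these loops. Let $e(D,i)$ be the number of edges from a set $D$ to $i$, including the dummy loop, and define
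$$z(D,i)=\frac{e(D,i)-p|D|}{u},\qquad Y_t(i)=\frac{\mathrm{SI}_t(i)-p|B_t|}{u}.$$
The cap $C_t$ consists of the $k$ neurons with the largest $Y_t$.

We use Bernstein's inequality in the following form. If $S$ is a sum of independent Bernoulli variables, then
$$\Pr(|S-\mathbb ES|\ge x)\le2\exp\left(-\frac{x^2}{2\,\mathbb ES+2x/3}\right).$$
As $k/\ln n\to\infty$, it shows that WHP samples from one class satisfy
$$|X_t|=(a+o(1))k,\qquad |X_s\cap X_t|=(\rho+o(1))k, \tag{3}$$
uniformly over distinct $s,t\le n$. For samples from classes $A$ and $B$, $\rho$ is replaced by $\alpha_{AB}\rho$.

The first lemma counts neurons with prescribed unweighted inputs. An *orthant* is a product of closed half-lines.

**Lemma 5.** *Fix $m$. Let $D_1,\dots,D_m$ be deterministic sets with $|D_s\cap D_t|/k\to\Sigma_{st}$, where $\Sigma$ is positive definite. Put $W(i)=(z(D_s,i))_{s\le m}$, $Q(w)=w^\top\Sigma^{-1}w$ and $Q(O)=\min_{w\in O}Q(w)$.*

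*(a) For each fixed orthant $O$, $\Pr(W(i)\in O)=N^{-Q(O)+o(1)}$.*

*(b) WHP, uniformly over orthants with corner in a fixed bounded set,*
$$\lfloor nN^{-Q(O)-o(1)}\rfloor\le\#\{i:W(i)\in O\}\le nN^{-Q(O)+o(1)}.$$

*(c) WHP $Q(W(i))\le2/\kappa$ for all $i$.*

*Proof.* A centered Bernoulli$(p)$ variable has log moment generating function $\frac12p(1-p)x^2(1+O(|x|))$ as $x\to0$, uniformly in $p$. Since $L/u\to0$, for every $y\in\mathbb R^m$,
$$L^{-1}\ln\mathbb E\,e^{L\langle y,W(i)\rangle}\to y^\top\Sigma y/4 .$$
The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) says that when such a limit is finite and differentiable everywhere, the large deviation principle holds with speed $L$ and with its Legendre transform as rate function. Here that transform is $Q$. An orthant and its interior have the same infimum of $Q$, which gives (a). The upper bound for the closed set $\{Q\ge2/\kappa\}$ gives (c), because $nN^{-2/\kappa+o(1)}\to0$.

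The vectors $W(i)$ are independent. So for one orthant, and a fixed error $\eta$ in the exponent, (b) follows from (a) by Markov's and Bernstein's inequalities. The counts are monotone in each coordinate of the corner, and $Q(O)$ is continuous in the corner. A finite grid of corners therefore gives uniformity. Finally, let $\eta\to0$ slowly. ∎

We apply Lemma 5 conditionally on the stimuli. The sets $D_s$ may also include one $k$-set $C$ of the learning area that is determined by the stimuli and the feedforward edges, such as $C_1$. Indeed, given those data, the variables $e(C,i)$ are independent Binomial$(k,p)$. The joint law of the vectors $W(i)$ is thus the same as for a fixed $C$.

Later caps depend on the recurrent edges. For a neuron $i$ and a binary pattern $\omega$, define the *clamped run* as follows. In round $t$, neuron $i$ fires if and only if $\omega_t=1$. The other $k-\omega_t$ places go to the best of the remaining neurons, and weights are updated as usual. This run has two properties:

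- Its caps are independent of the edges into $i$, which are never consulted.
- If $\omega$ agrees with the true firing pattern of $i$ through round $t$, then its caps equal the true caps through round $t$, by induction.

**Lemma 6.** *Consider a fixed number of runs on the same graph, each with a fixed number of rounds and possibly with rests. WHP, for all $i$ and all sets $D$ formed from their stimuli and caps by unions, intersections and differences,*
$$|z(D,i)|\le4\sqrt{|D|/(\kappa k)}+o(1). \tag{4}$$
*If $\lambda<\infty$, then WHP in each run, uniformly in $i$ and $t$,*
$$Y_t(i)=z(B_t,i)+\frac{\epsilon}{\rho}\sum_{s<t:\ i\in C_s}\frac{|B_s\cap B_t|}{k}+o(1). \tag{5}$$

*Proof.* Fix $i$, a pattern for each run, and an expression defining $D$. In the clamped runs, $D$ is independent of the edges into $i$. Hence
$$|e(D,i)-p|D||\le4\big(\sqrt{p|D|\ln n}+\ln n\big)$$
except with probability $2n^{-3}$. There are $O(n)$ choices in all, and they include the true patterns. This proves (4).

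For (5), use $(1+\beta)^m=1+m\beta+O(\beta^2)$ for bounded $m$ to get
$$\mathrm{SI}_t(i)=e(B_t,i)+\beta\sum_{s<t:\ i\in C_s}e(B_s\cap B_t,i)+O(\beta^2d+1).$$
By (4), $e(B_s\cap B_t,i)=p|B_s\cap B_t|+O(u)$. Since $\beta=O(u/d)=o(1)$, all error terms are $o(u)$. ∎

The next lemma reduces the infinite stream to a bounded number of rounds.

**Lemma 7.** *Let $1<\lambda<\infty$ and fix $T_0$. There is a constant $T_1>T_0$ such that WHP, if $C_{T_0}=\dots=C_{T_1}$, then $C_t=C_{T_0}$ for all $t\ge T_0$. If $\lambda=\infty$, then WHP $C_t=C_1$ for all $t$.*

*Proof.* Unconditionally, $e(X_t,i)$ is a sum of independent Bernoulli$(p\mu_j)$ variables. For a large constant $K$, it differs from its mean by more than $K\sqrt t\,u$ with probability at most $2n^{-3\sqrt t}$. These probabilities sum to $o(1)$ over all $i$ and $t$. Put $A^*=C_{T_0}$ and $M=p\sum_j\mu_j+d$. Using (4) for $A^*$, we get that WHP, for all $i$ and $t$,
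$$e(X_t\cup A^*,i)=M+O(\sqrt t\,u),\qquad e(A^*,i)-1\ge d/2 .$$

Suppose the cap equals $A^*$ in rounds $T_0,\dots,t-1$. A neuron outside $A^*$ has weights at most $(1+\beta)^{T_0}=1+O(u/d)$, so its input in round $t$ is at most $M+O(\sqrt t\,u)$. Synapses within $A^*$ have been strengthened at least $t-T_0-1$ times. So a neuron of $A^*$ receives at least
$$M-O(\sqrt t\,u)+(t-T_0-1)\beta d/2 .$$
Since $\beta d=\Omega(u)$, this gives $C_t=A^*$ whenever $t$ exceeds a suitable constant $T_1$. Induction on $t$ proves the first claim.

For $\lambda=\infty$, take $A^*=C_1$ and suppose the cap has not changed before round $t$. Neurons outside $A^*$ have unit weights. Plasticity gives a neuron $i\in A^*$ an extra $\beta e(X_1\cap X_2,i)\ge\beta\rho d/2$ if $t=2$, and at least $(t-2)\beta d/2$ if $t\ge3$. Both are at least $t\beta\rho d/6$. This dominates $O(\sqrt t\,u)$ for every $t$, because $\beta d/u\to\infty$. ∎

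The last lemma is deterministic, and is the core of the argument. Let $1<\lambda<\infty$. For a binary pattern $\omega$, define the rewards
$$\Gamma_1(\omega)=0,\qquad \Gamma_s(\omega)=\epsilon\,\omega_1+g\sum_{1<j<s}\omega_j\quad(s\ge2).$$
Let $\ell_1(x)=x_+^2$ and $\ell_0(x)=(-x)_+^2$. Suppose $v>0$. Given levels $\theta_1,\dots,\theta_{t+1}$, the *cost* of $(\omega,h,b)\in\{0,1\}^{t+1}\times\mathbb R^2$ is
$$\frac{h^2}{\rho}+b^2+\frac1v\,\ell_{\omega_1}(\theta_1-h)+\frac1v\sum_{s=2}^{t+1}\ell_{\omega_s}\big(\theta_s-h-b-\Gamma_s(\omega)\big). \tag{6}$$
Let $J_{\rm in}$ be the minimum cost over triples whose pattern ends in $01$, and $J_{\rm out}$ the minimum over those whose pattern ends in $10$. Both minima are attained and are continuous in the levels.

**Lemma 8.** *Let $t\ge2$, $\theta_1=\sqrt a$ and $\theta_2\in[\sigma,h_0+\epsilon]$. Suppose that $c_s=(\theta_{s+1}-\theta_s)/g$ lies in $[\gamma,1-\gamma]$ for $2\le s\le t$. If $c_t=\gamma$, then $J_{\rm in}<J_{\rm out}$. If $c_t=1-\gamma$, then $J_{\rm out}<J_{\rm in}$.*

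*Proof.* For $s\ge2$ define the *deficit* $x_s=(\theta_s-h-b-\Gamma_s(\omega))/g$. Then
$$x_{s+1}=x_s+c_s-\omega_s,$$
and round $s$ costs $\ell_{\omega_s}(x_s)$ in units of $g^2/v$. The deficit falls after a firing and rises after a silent round. The cost is differentiable in $(h,b)$, so any minimizer satisfies
$$b=\frac gv\Big(\sum_{s\ge2:\ \omega_s=1}(x_s)_+-\sum_{s\ge2:\ \omega_s=0}(-x_s)_+\Big),
\qquad
\frac h\rho=b+\frac{\ell'_{\omega_1}(\sqrt a-h)}{2v}. \tag{7}$$

Let $c_t=\gamma$, and take a minimizer for $J_{\rm out}$. We first show that
$$x_s<3/4\quad\text{for some }s\in[2,t]. \tag{8}$$
Suppose not. In the first equation of (7), round $t$ contributes at least $3/4$ to the parenthesis. Only round $t+1$ can contribute negatively, and $x_{t+1}\ge-1/4$. Hence $b\ge g/(2v)\ge\epsilon/v$. Now
$$\epsilon>\sqrt a-h_0=v/\sqrt a\ge vh_0,$$
so $b>h_0$. The second equation of (7) rules out $h<0$, since its right side would then be positive. Therefore $\theta_2\ge b+gx_2>h_0+\epsilon$, a contradiction. This proves (8).

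Write $x=x_t$. Keeping $h$, $b$ and $\omega_1$ fixed, we construct a strictly cheaper pattern that ends in $01$.

*Case 1: $x\le3/4$.* Replace the final $10$ by $01$. The cost of the last two rounds changes from $x_+^2+(1-\gamma-x)^2$ to $(-x)_+^2+(x+\gamma)_+^2$. For $x\ge0$ the change is
$$2\gamma x+\gamma^2-(1-\gamma-x)^2\le2\gamma-\tfrac1{16}<0.$$
For $x<0$, the new cost is at most $x^2+\gamma^2$ and the old cost is at least $x^2+(1-\gamma)^2$.

*Case 2: $3/4<x\le1+\gamma$.* By (8), some round in $[2,t-1]$ is silent. Let $s_0$ be the last one. Move the firings of rounds $s_0+1,\dots,t$ one round earlier, stay silent in round $t$, and fire in round $t+1$. The deficit at each moved firing drops by at least $\gamma$. The new deficits in rounds $t$ and $t+1$ are $x-1$ and $x-1+\gamma$. So the cost changes by at most
$$\big[(x-\gamma)^2-x^2\big]+\big[(1-x)_+^2-(1-\gamma-x)_+^2\big]+(x-1+\gamma)_+^2 .$$
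The three terms are at most $-\frac32\gamma+\gamma^2$, $\frac12\gamma$ and $4\gamma^2$. Their sum is at most $-\gamma+5\gamma^2<0$.

*Case 3: $x>1+\gamma$.* By (8), there is a last round $s_0\in[2,t-1]$ with $x_{s_0}\le1$. Since $x_{s_0+1}>1$, this round is silent and $x_{s_0}>0$. Suppose the old pattern fires $f$ times in rounds $s_0,\dots,t-1$. Each of these firings costs more than $1$, so its cost from round $s_0$ on is at least $f+x^2$.

Define a new pattern, with deficits $x'_s$, by firing in round $s\in[s_0,t-1]$ exactly when $x'_s+c_s>1$, and ending in $01$. Then $x'_s\in(0,1]$ for $s_0\le s\le t$. In these rounds silence is free and a firing costs at most $1$. The new pattern fires $f+j$ times in rounds $s_0,\dots,t-1$, where $j=x-x'_t$ is a positive integer. So the cost changes by at most
$$j+(x'_t+\gamma)^2-(j+x'_t)^2=j-j^2-2x'_t(j-\gamma)+\gamma^2 .$$
This is negative if $j\ge2$. It is also negative if $j=1$, because then $x'_t>\gamma$.

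We have shown that $J_{\rm in}<J_{\rm out}$.

Now let $c_t=1-\gamma$, and take a minimizer for $J_{\rm in}$. For $s\ge2$, the substitution
$$(x_s,\omega_s,c_s)\mapsto(-x_s,1-\omega_s,1-c_s)$$
preserves the recursion and the cost of each round. The three cases therefore apply once we show that $x_s>-3/4$ for some $s\in[2,t]$.

Suppose not. In the first equation of (7), round $t$ contributes at most $-3/4$. Only round $t+1$ can contribute positively, and by at most $1/4$. So $b<0$, and the second equation gives $h/\rho<(\sqrt a-h)_+/v$. The two sides of this inequality are equal at $h=h_0$, so by monotonicity $h<h_0$. Thus $\theta_2<h_0+\epsilon-3g/4<\sigma$, a contradiction. ∎

### Proof of Theorem 1

Lemma 7 settles $\lambda=\infty$, so let $\lambda<\infty$. The definition of $\psi$ gives both $\psi\ge(\theta^*-\sigma)^2/\sigma^2$ and $\psi\ge(h_0+\epsilon-\theta^*)^2/\sigma^2$. The two differences sum to $(\lambda-1)(\sigma-h_0)$. By (2), $\psi\ge(\lambda-1)^2/48$.

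Let $T_0=\lceil3+24/(\gamma^2\kappa)\rceil$, and take $T_1$ from Lemma 7. Condition on $X_1,\dots,X_{T_1}$ satisfying (3), and define
$$Z_1(i)=z(X_1,i),\qquad Z_t(i)=z(X_t\cup C_1,i)\quad(2\le t\le T_1).$$
The matrix $\Sigma$ of these sets has entries
$$\Sigma_{11}=a,\qquad\Sigma_{1t}=\rho,\qquad\Sigma_{tt}=1+a,\qquad\Sigma_{st}=1+\rho\qquad(s\ne t,\ s,t\ge2).$$

Lemma 5 applies to $Z_1$ and to each pair $(Z_1,Z_t)$. The quadratic form of such a pair is
$$\frac{w_1^2}{a}+\frac{(w_2-\rho w_1/a)^2}{\sigma^2-h_0^2}
=\frac{w_2^2}{\sigma^2}+\frac{(w_1-\rho w_2/\sigma^2)^2}{a-\rho^2/\sigma^2}.$$
For $\theta\in[\sigma,h_0+\epsilon]$, its minimum on $\{w_1\le\sqrt a,\ w_2\ge\theta\}$ is $F_{\rm in}(\theta)$. Its minimum on $\{w_1\ge\sqrt a,\ w_2+\epsilon\le\theta\}$ is $F_{\rm out}(\theta)$.

If $v>0$, Lemma 5 also applies to each $(Z_1,\dots,Z_t)$. In that case $\Sigma$ is the covariance of $(h+\xi_1,\,h+b+\xi_2,\,h+b+\xi_3,\dots)$, where $h,b,\xi_s$ are independent with variances $\rho,1,v$. Hence
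$$Q(w)=\min_{h,b}\Big[\frac{h^2}\rho+b^2+\frac{(w_1-h)^2}{v}+\sum_{s\ge2}\frac{(w_s-h-b)^2}{v}\Big]. \tag{9}$$
We work on the event that these finitely many applications of Lemma 5, and Lemma 6, all succeed.

**The level of the cap rises steadily.** We claim that there are levels
$$\theta_1=\sqrt a,\qquad\theta_2=\theta^*,\qquad\theta_{t+1}-\theta_t\in[\gamma g,(1-\gamma)g]\quad(t\ge2)$$
such that for all $t\le T_1$, uniformly in $i$,
$$Y_t(i)=Z_t(i)+\Gamma_t(\omega(i))+o(1), \tag{10}$$
$$Y_t(i)\ge\theta_t-o(1)\ \text{ for } i\in C_t,\qquad Y_t(i)\le\theta_t+o(1)\ \text{ for } i\notin C_t. \tag{11}$$
Here $\omega(i)$ is the firing pattern of $i$. The levels from $\theta_3$ on may be random, which the uniformity in Lemma 5(b) allows.

For $t=1$ we have $Y_1=Z_1$. For each fixed $\eta>0$, Lemma 5 shows that more than $k$ neurons reach $\sqrt a-\eta$ and fewer than $k$ reach $\sqrt a+\eta$. This gives (11).

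Assume the claim through round $t$. A first-time winner in a round $s\in[2,t]$ has $Z_1\le\sqrt a+o(1)$ and $Z_s\ge\theta^*-o(1)$. Therefore
$$\big|(C_1\cup\dots\cup C_t)\setminus C_1\big|\le nN^{-F_{\rm in}(\theta^*)+o(1)}=kN^{-\psi+o(1)}=o(k). \tag{12}$$
By (4), applied to $C_t\setminus C_1$ and $C_1\setminus C_t$, we get $z(B_{t+1},i)=Z_{t+1}(i)+o(1)$. Also, $|B_s\cap B_{t+1}|/k$ tends to $\rho$ for $s=1$ and to $1+\rho$ for $2\le s\le t$. So (5) gives (10) for round $t+1$.

To obtain (11), consider a bounded trial level $\theta_{t+1}=\theta$. Let $U_{\rm in}$ be the set of losers of round $t$ with $Y_{t+1}\ge\theta$. Let $U_{\rm out}$ be the set of winners of round $t$ with $Y_{t+1}<\theta$. Exactly $k+|U_{\rm in}|-|U_{\rm out}|$ neurons have $Y_{t+1}\ge\theta$.

For $\omega\in\{0,1\}^{t+1}$, let $O_\omega$ be the orthant in which $w_s+\Gamma_s(\omega)\ge\theta_s$ when $\omega_s=1$, and $w_s+\Gamma_s(\omega)\le\theta_s$ when $\omega_s=0$. By (10) and (11), each neuron of $U_{\rm in}$ has $(Z_1,\dots,Z_{t+1})$ within $o(1)$ of some $O_\omega$ with $\omega$ ending in $01$. Conversely, suppose a neuron's vector lies in such an orthant, at more than a suitable $o(1)$ distance from its boundary. Induction on the rounds shows that the neuron follows $\omega$ through round $t$ and belongs to $U_{\rm in}$. Lemma 5(b) now gives
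$$\lfloor nN^{-J_{\rm in}-o(1)}\rfloor\le|U_{\rm in}|\le\lfloor nN^{-J_{\rm in}+o(1)}\rfloor,$$
where $J_{\rm in}$ is the least $Q(O_\omega)$ over patterns ending in $01$. The same holds for $U_{\rm out}$, with $J_{\rm out}$ defined by patterns ending in $10$. Two conclusions follow.

- If $J_{\rm in}\le J_{\rm out}-\Omega(1)$, then at least $k$ neurons reach $\theta$. So every winner of round $t+1$ has $Y_{t+1}\ge\theta$.
- If $J_{\rm out}\le J_{\rm in}-\Omega(1)$, then at most $k$ neurons reach $\theta$. So every loser of round $t+1$ has $Y_{t+1}<\theta$.

For $t=1$, the two exponents are $F_{\rm in}(\theta)$ and $F_{\rm out}(\theta)$. Trying $\theta=\theta^*\pm\eta$ for arbitrarily small $\eta$ proves (11) with $\theta_2=\theta^*$.

For $t\ge2$ and $v>0$, minimizing (9) over $O_\omega$ gives (6), so the exponents are those of Lemma 8. Its strict inequalities hold with a uniform margin, because the admissible levels form a compact set. Thus all winners have $Y_{t+1}\ge\theta_t+\gamma g$, and all losers have $Y_{t+1}<\theta_t+(1-\gamma)g$. Take $\theta_{t+1}$ to be the smaller of $\theta_t+(1-\gamma)g$ and the least winning value of $Y_{t+1}$.

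For $t\ge2$ and $v=0$, any two stimuli differ in $o(k)$ neurons, so $Z_{t+1}=Z_t+o(1)$ by (4). By (10), the winners of round $t$ gain $g+o(1)$ and the losers gain $o(1)$. Hence $C_{t+1}=C_t$, and we take $\theta_{t+1}=\theta_t+g/2$. This completes the induction.

**The cap stops changing.** We have just shown this for $v=0$, so let $v>0$ and fix a neuron $i$. By Lemma 5(c) and (9), we can write
$$Z_s(i)=H+\xi_s\quad(2\le s\le T_1),\qquad\sum_s\xi_s^2\le2v/\kappa .$$
Let $s_0=2$, and let $s_1<\dots<s_j$ be the rounds $s\in[3,T_1]$ with $\omega_s(i)\ne\omega_{s-1}(i)$. Consider consecutive terms $s<s'$ of the list $s_0,\dots,s_j$.

If $i$ wins in rounds $s,\dots,s'-1$, its reward grows by $(s'-s)g$, while the level grows by at most $(s'-s)(1-\gamma)g$. If $i$ loses in those rounds, its reward is unchanged, while the level grows by at least $(s'-s)\gamma g$. In both cases $i$ changes sides in round $s'$, so (10) and (11) force
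$$|\xi_s-\xi_{s'}|\ge(s'-s)\gamma g-o(1).$$
Square and sum over consecutive terms, using $(s'-s)^2\ge s'-s$. This gives
$$\gamma^2g^2(s_j-2)\le4\sum_s\xi_s^2+o(1)\le8v/\kappa+o(1).$$
By (2), $v\le\sigma^2\le12\epsilon^2\le3g^2$. Hence $s_j\le T_0$. This holds for every neuron, so $C_{T_0}=\dots=C_{T_1}$, and Lemma 7 proves (a).

**The support.** The upper bound in (b) follows from (a) and (12). For the lower bound, every neuron with $Z_1\le\sqrt a-o(1)$ and $Z_2\ge\theta^*+o(1)$, for suitable error terms, belongs to $C_2\setminus C_1$. By Lemma 5(b) there are at least $\lfloor kN^{-\psi-o(1)}\rfloor$ such neurons. ∎

### Proof of Theorem 2

Condition on stimuli satisfying (3). Put $\sigma_1=\sqrt a$ and $\sigma_t=\sigma$ for $t\ge2$, and fix a small $\eta>0$. Lemma 5(a) holds along every sequence of sets with the given limiting intersections, so its estimates are uniform over the sets used below.

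First we bound the winners' inputs from below. Fix $t\in[2,T]$ and a $k$-set $C$ of the learning area. Each neuron $i\notin C$ independently satisfies $z(X_t\cup C,i)\ge\sigma-\eta$ with probability at least $N^{-1+\delta}$, for some $\delta=\delta(\eta)>0$. The probability that fewer than $k$ do so is $\exp(-\Omega(kN^\delta))$. This survives a union bound over the at most $Tn^k$ choices of $(t,C)$. The same argument applies in round 1, with $C=\emptyset$ and $\sigma_1$ in place of $\sigma$. Since weights are at least $1$, WHP
$$Y_t(i)\ge\sigma_t-\eta\qquad\text{for all }t\le T\text{ and }i\in C_t. \tag{13}$$

For $s<t\le T$, let $E(i,s,t)$ be the event that all of the following hold:

- round $s$ is the only round before $t$ in which $i$ fires;
- $|C_{s-1}\cap C_{t-1}|\le k/\ln n$;
- $Y_s(i)\ge\sigma_s-\eta$ and $Y_t(i)\ge\sigma-\eta$.

On this event, $B_s$ and $B_t$ equal the corresponding sets of the run in which $i$ is clamped to fire only in round $s$. Condition on the caps of that run, which are independent of the edges into $i$. We may assume they satisfy the second condition, since otherwise the event fails. Then $|B_s\cap B_t|=(\rho+o(1))k$, so the pair $(B_s,B_t)$ has limiting matrix
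$$\Sigma=\begin{pmatrix}\sigma_s^2&\rho\\ \rho&\sigma^2\end{pmatrix}.$$

On $E(i,s,t)$ we have
$$Y_s(i)\le z(B_s,i),\qquad Y_t(i)\le z(B_t,i)+\beta\, e(B_s\cap B_t,i)/u .$$
The last term is at most $\epsilon+\eta$, except with probability $e^{-\Omega(d)}=n^{-\omega(1)}$. Apart from this exception, the event requires $(z(B_s,i),z(B_t,i))$ to lie in
$$O=\{w_1\ge\sigma_s-\eta,\ \ w_2\ge\sigma-\epsilon-2\eta\}.$$

Let $\Delta=\sigma-\epsilon-\rho/\sigma_s$, so that $\Delta\ge(1-\lambda)(\sigma-h_0)>0$. Apply the inequality $Q(w)\ge2\langle y,w\rangle-y^\top\Sigma y$ with $y=(1/\sigma_s,\ \Delta/\sigma^2)$. With (2), it gives
$$Q(O)\ge1+\Delta^2/\sigma^2-O(\eta)\ge1+(1-\lambda)^2/12-O(\eta).$$
By Lemma 5(a), the expected number of triples $(i,s,t)$ for which the event occurs is at most
$$nT^2N^{-1-(1-\lambda)^2/12+O(\eta)}\le kN^{-(1-\lambda)^2/300+O(\eta)}.$$
For $\eta$ small enough, WHP there are at most $k/\ln n$ such triples.

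Assume this bound and (13). We show by induction that at most $k/\ln n$ neurons have fired twice by round $t\le T$. If this holds at $t-1$, then any two caps before round $t$ share at most $k/\ln n$ neurons. So every neuron $i$ that has fired twice by round $t$ satisfies $E(i,s,s')$, where $s$ and $s'$ are its first two firing times. There are at most $k/\ln n$ such neurons. ∎

### Proof of Theorem 3

Let $X$ be the test stimulus. By Bernstein's inequality, WHP every neuron $i$ satisfies $|z(X,i)|\le K$, with $K=K(a,\kappa)$, and $e(X\cap X_s,i)\ge\rho d/2$ for all $s\le T_2$.

By Theorem 1, a neuron of $A^*$ fired in rounds $T_0,\dots,T_2$. Since $(1+\beta)^m\ge1+m\beta$, its input from $X$ is at least
$$p|X|-Ku+(T_2-T_0)\beta\rho d/2 .$$
A neuron outside $A^*$ fired fewer than $T_0$ times. If $\lambda<\infty$ then $\beta=o(1)$, and if $\lambda=\infty$ the neuron never fired. In either case its input is at most
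$$p|X|+Ku+2aT_0\beta d .$$
For large $n$ we have $\beta d\ge(\sigma-h_0)u/\rho$. So the first bound exceeds the second once $T_2$ is a large enough constant depending on $a$, $\rho$ and $\kappa$. ∎

### Proof of Theorem 4

Let $X^A$ be the first training stimulus of class $A$. Let $\hat A$ be the cap it would evoke in the untrained network. This is the cap of a one-round run, so Lemma 6 applies to it together with the actual caps. As in round 1 of Theorem 1, its members satisfy $z(X^A,i)\ge\sqrt a-o(1)$. Below, *most* means all but $o(k)$, and we set $\alpha_{AA}=1$.

Let $X\ne X^A$ be any other sample in the experiment, drawn from a class $B$. We claim that WHP most $i\in\hat A$ satisfy
$$z(X,i)=\alpha_{AB}h_0+o(1),\qquad z(\hat B,i)=o(1). \tag{14}$$

If $\alpha_{AB}\rho<a$, apply Lemma 5 to $(X^A,X)$. On $\{w_1\ge\sqrt a\}$, its quadratic form has the unique minimizer $(\sqrt a,\alpha_{AB}h_0)$, with value $1$. So for each fixed $\eta>0$, the orthants
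$$\{w_1\ge\sqrt a-o(1),\ \ \pm(w_2-\alpha_{AB}h_0)\ge\eta\}$$
contain $o(k)$ neurons. If instead $\alpha_{AB}\rho=a$, then $z(X,i)=z(X^A,i)+o(1)$ by (4), and the one-dimensional case of Lemma 5 gives the same conclusion. This proves the first estimate. The second follows from Chebyshev's and Markov's inequalities: given $\hat A$ and $\hat B$, the variable $z(\hat B,i)$ has mean $0$ and variance $1/(2L)$.

We also need a bound for neurons that have not yet fired. By Lemmas 5 and 6, for each fixed $\eta>0$:

(∗) In a round from rest, only $o(k)$ of them have $Y>\sqrt a+\eta$. In a round whose previous cap agrees with some $\hat B$ up to $o(k)$ neurons, only $o(k)$ of them have $Y>\sigma+\eta$.

Finally, if most members of a $k$-set outrank most non-members, then the cap agrees with that set up to $o(k)$ neurons.

**(a)** For $A\ne B$ we have $\alpha_{AB}h_0<\sqrt a$. So (14), with $X=X^B$, gives $|\hat A\cap\hat B|=o(k)$.

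We prove the statement about caps by induction on the rounds. Suppose the current stimulus comes from $B$, and let $A\ne B$ be a class that has already been trained. Most members of $\hat A$ fired in exactly the $T$ rounds of $A$. By (4), (5) and (14), most of them now have
$$Y=\alpha_{AB}(h_0+T\epsilon)+o(1)\le\sqrt a-\Omega(1).$$
This accounts for most neurons outside $\hat B$ that have ever fired. There are three kinds of round.

- In the first training round of $B$, members of $\hat B$ have $Y\ge z(X^B,i)\ge\sqrt a-o(1)$. By the definition of $\hat B$, they also outrank every non-member that has never fired.
- In a later training round, most members of $\hat B$ have $Y\ge h_0+\epsilon-o(1)$. Since $h_0+\epsilon>\sigma$, (∗) applies.
- In a test, most members of $\hat B$ have $Y=h_0+T\epsilon+o(1)$. Since $h_0+T\epsilon>\sqrt a$, (∗) applies again.

In each case most members of $\hat B$ outrank most non-members, which completes the induction.

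**(b)** Let $A$ be trained first. Its caps agree with $\hat A$ up to $o(k)$ neurons, as in (a). Assume inductively that all caps so far do. In a subsequent round from rest, with a stimulus of either class, (5) and (14) show that most members of $\hat A$ have
$$Y\ge\alpha_{AB}(h_0+T\epsilon)-o(1)\ge\sqrt a+\Omega(1).$$
In the later training rounds of $B$, they have gained at least a further $\epsilon$, and $\sqrt a+\epsilon\ge h_0+\epsilon>\sigma$. Only $o(k)$ neurons outside $\hat A$ have ever fired. By (∗), the next cap again agrees with $\hat A$ up to $o(k)$ neurons. ∎
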